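\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Polytopes Whose Planar Slices Average Four Vertices in Every Orientation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniformly translated $k$-dimensional slice of a hypercube has $2^k$ vertices on average, whatever its orientation. Which other convex polytopes behave this way? We show that in dimension at least 3, if the average for planar slices does not depend on the orientation, then it is at least 4. Up to affine maps and products with cubes, the average is constantly 4 exactly for quadrilaterals and for those slices of a hypercube (of dimension at least 4, by a hyperplane parallel to no edge) at which the second derivative of the slice volume vanishes. In each dimension $n\ge4$ we also find all polytopes that average $2^k$ in every orientation for every $k<n$.
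\end{abstract}

When an object is known only through its cross-sections, it matters how much their statistics give away. Swan \cite{Swan} proved that a $k$-dimensional slice of a hypercube, with any fixed orientation and a uniformly random translation, has $2^k$ vertices on average, and observed that parallelotopes do the same. This note asks for the converse: if the slices of a polytope average $2^k$ vertices in every orientation, what can the polytope be? We answer this in all dimensions, first for $k=2$ and then for all $k$ at once. For $k=2$ the main examples turn out to be hypercube slices themselves, taken at a zero of the second derivative of the slice volume.

Throughout, $K\subset\R^n$ is an $n$-dimensional convex polytope, $V_d$ is $d$-dimensional volume, and $P_N$ is orthogonal projection onto a subspace $N$. Given a $k$-dimensional subspace $L$, put $N=L^\perp$, choose $\tau$ uniformly in $P_N(K)$, and let $\#(K,L)$ be the expected number of vertices of $K\cap(\tau+L)$. We need two definitions.
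\begin{itemize}
\item $K$ \textit{has $k$-average $c$} if $\#(K,L)=c$ for every $k$-dimensional $L$. Invertible affine maps preserve this property. Every $K$ has 1-average 2, and its $n$-average is its number of vertices.
\item For $a_1,\dots,a_m>0$ and $|t|<a_1+\cdots+a_m$, let
\[
S(t):=\{x\in[-a_1,a_1]\times\cdots\times[-a_m,a_m] : x_1+\cdots+x_m=t\}.
\]
Up to scaling the coordinates, this is a slice of $[-1,1]^m$ by a hyperplane parallel to no edge. Its volume is $\sqrt m\,\Phi(t)$, where $\Phi$ is the convolution of the indicator functions of the intervals $[-a_i,a_i]$, a function of class $C^{m-2}$. We call $S(t)$ an \textit{inflection slice} if $m\ge4$ and $\Phi''(t)=0$. No change of sign is required.
\end{itemize}
Cubes of dimension 0 are allowed as factors in what follows.

\begin{theorem}\label{planar}
Let $n\ge3$. If $K$ has 2-average $c$, then $c\ge4$. Moreover, $K$ has 2-average 4 if and only if it is affinely equivalent to the product of a cube with either a convex quadrilateral or an inflection slice.
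\end{theorem}

\begin{theorem}\label{allk}
Let $n\ge4$. Then $K$ has $k$-average $2^k$ for all $1\le k\le n-1$ if and only if it is affinely equivalent to the product of a cube with a convex quadrilateral, or to an obliquely truncated box
\[
K_\ell:=\{(y,z): y\in[-1,1]^{n-1},\ 0\le z\le\ell(y)\},
\]
where $\ell$ is an affine function that is nonnegative on $[-1,1]^{n-1}$ and has at most one zero there.
\end{theorem}

For instance, the slice of $[0,1]^5$ by $x_1+\cdots+x_5=s$ has volume proportional to $s^4-5(s-1)^4$ for $1\le s\le2$. It therefore has 2-average 4 when $s=(5+\sqrt5)/4$, and for no other $s$ in this range. In three dimensions the list can be made quite concrete.

\begin{corollary}
A 3-dimensional polytope has 2-average 4 if and only if it is affinely equivalent to one of the following:
\begin{itemize}
\item[(i)] a prism over a convex quadrilateral;
\item[(ii)] half of a cube, cut by a plane through its center that is parallel to no edge;
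\item[(iii)] a tetrahedron with homothetic copies of itself cut from its four corners, the four ratios being positive with sum 1.
\end{itemize}
\end{corollary}

The closest earlier work is that of B\'ar\'any and Domokos \cite{BD}, who studied hyperplane slices ($k=n-1$) in connection with the fracture of rocks. They showed that if $K$ has an $(n-1)$-average then $K-K$ is a zonotope, and they characterized the centrally symmetric polytopes that have one. They also gave nonsymmetric examples. Their Example 5.3, with average 4, is the case of (ii) in which the cut is a regular hexagon. They report, too, a result of P\'or that the averages occurring in $\R^3$ fill an open interval. Theorem \ref{planar} assumes no symmetry, identifies the least possible 2-average, and finds every polytope attaining it, in every dimension.\footnote{It is suggested in \cite[Section 8]{BD} that parallelepipeds may be the only ``critical'' 3-polytopes, a class that includes every 3-polytope whose 2-average is half its number of vertices. The prisms in (i) show that there are others.}

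We begin by turning the existence of a $k$-average into a condition on faces. Fix $k$ and put $d=n-k$. A \textit{normal space} is a $k$-dimensional subspace $E$ perpendicular to some $d$-face of $K$. Give each vertex of the polytope $P_E(K)$ a \textit{weight}, namely the $d$-volume of its fiber in $K$. The fibers of positive weight are exactly the $d$-faces perpendicular to $E$. Let $\sigma(E)$ be the total weight.

Write $K^u$ for the face of $K$ on which $\langle u,\cdot\rangle$ is largest. Call $u\in E$ \textit{regular} if each of $u$ and $-u$ is maximized on $P_E(K)$ at a single vertex. In that case $w(u):=V_d(K^u)$ is the weight of the vertex maximizing $u$. The regular vectors form an open set of full measure in $E$, on which $w$ is locally constant.

\begin{lemma}\label{criterion}
Let $1\le k\le n$. Then $K$ has $k$-average $c$ if and only if
\begin{equation}\label{opposite}
w(u)+w(-u)=\frac{2\sigma(E)}{c}
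\end{equation}
for every normal space $E$ and every regular $u\in E$.
\end{lemma}

For $k=n-1$, the necessity of (\ref{opposite}) appears in the proof of \cite[Lemma 2.1]{BD}, and we borrow from there the idea of moving the orientation across a degenerate position. Formula (\ref{count}) below is Swan's way of counting vertices. Formula (\ref{top}) comes from the standard subdivision of a projection induced by a linear functional \cite{BS}.

\begin{proof}
The case $k=n$ is immediate, so let $d\ge1$. Let $[E,N]$ be the factor by which $P_N$ multiplies $d$-volumes in $E^\perp$. If $f_1,\dots,f_k$ is an orthonormal basis of $E$ and $v_1,\dots,v_d$ is any basis of $N$, then
\[
[E,N]=\frac{|\det(f_1,\dots,f_k,v_1,\dots,v_d)|}{\|v_1\wedge\cdots\wedge v_d\|}.
\]
This is nonzero exactly when $E\cap N=\{0\}$, and the sums below run over such normal spaces $E$.

Discard the null set of those $\tau$ that lie in a projected face of dimension less than $d$. If a vertex of the slice lies in the relative interior of a face $F$, then $P_N$ is injective on $F$, and so $\dim F=d$. Conversely, each $d$-face $F$ with $\tau\in P_N(F)$ gives exactly one vertex, in its relative interior. Integrating over $\tau$, we get
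\begin{equation}\label{count}
\#(K,L)\,V_d(P_N(K))=\sum_E\sigma(E)\,[E,N].
\end{equation}

For $\xi\in\R^n$ and $E\cap N=\{0\}$, let $u_E$ be the unique point of $E\cap(\xi+N)$. Call $\xi$ \textit{admissible} for $N$ if all these points are regular. Almost every $\xi$ is admissible; fix one. Consider a vertex of the slice, lying on a $d$-face $F$ with normal space $E$. By linear programming duality, it maximizes $\langle\xi,\cdot\rangle$ on the slice if and only if $\xi+N$ meets the normal cone of $K$ at $F$. That cone lies in $E$, and $u_E$ is regular, so this happens if and only if $F=K^{u_E}$. The vertex is then the only maximizer. Thus each slice has exactly one vertex of this kind, and integrating over $\tau$ gives
\begin{equation}\label{top}
V_d(P_N(K))=\sum_E w(u_E)\,[E,N].
\end{equation}
Put $\Delta_E(u)=w(u)+w(-u)-2\sigma(E)/c$. Applying (\ref{top}) to $\xi$ and to $-\xi$ and comparing with (\ref{count}), we see that $\#(K,L)=c$ if and only if
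\begin{equation}\label{defect}
\sum_E\Delta_E(u_E)\,[E,N]=0.
\end{equation}
So (\ref{opposite}) is sufficient.

Now suppose that $K$ has $k$-average $c$, and let $u_0$ be regular in a normal space $E_0$. Since $\Delta_{E_0}$ is locally constant, we may assume that $u_0$ lies in no other normal space. For generic $v_2,\dots,v_d$, the space $N_0=\operatorname{span}\{u_0,v_2,\dots,v_d\}$ is complementary to every normal space other than $E_0$, and $E_0+N_0$ is a hyperplane. Take $\xi$ outside this hyperplane and admissible for $N_0$, and set
\[
N_s=\operatorname{span}\{u_0-s\xi,v_2,\dots,v_d\}.
\]
For $N=N_s$ with $s\ne0$ small, we have $u_{E_0}=u_0/s$. The other points $u_E$ depend continuously on $s$, also at $s=0$, so they remain regular and the numbers $\Delta_E(u_E)$ do not change. Clear the common denominator of the factors $[E,N_s]$ in (\ref{defect}). The terms with $E\ne E_0$ become affine functions of $s$, because their determinants keep their signs. The term for $E_0$ becomes a positive constant times $\Delta_{E_0}(u_0)\,|s|$. The sum vanishes for small $s$ of both signs, so $\Delta_{E_0}(u_0)=0$.
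\end{proof}

With this criterion, products and box slices are easy to test.

\begin{lemma}\label{prism}
Let $2\le k\le n$. Then $K\times[-1,1]$ has $k$-average $c$ if and only if $K$ has $k$-average $c$ and $(k-1)$-average $c/2$.
\end{lemma}

\begin{proof}
The product has two kinds of faces of codimension $k$. The faces $F\times[-1,1]$, with $F$ of codimension $k$ in $K$, have normal spaces $E\times\{0\}$, for which both $w$ and $\sigma$ are doubled. The faces $F\times\{\pm1\}$, with $F$ of codimension $k-1$, have normal spaces $E\times\R$, for which $w$ is unchanged and $\sigma$ is doubled. Now apply Lemma \ref{criterion}.
\end{proof}

In particular, if $\dim K_0\ge2$, the product of $K_0$ with a cube of positive dimension has 2-average $c$ if and only if $c=4$ and $K_0$ has 2-average 4.

For $I\subset\{1,\dots,m\}$, let $\Phi_I$ be the convolution defining $\Phi$ with the factors indexed by $I$ omitted. For $\varepsilon\in\{\pm1\}^I$, write $\varepsilon\cdot a=\sum_{i\in I}\varepsilon_ia_i$.

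\begin{lemma}\label{slice}
Let $1\le k\le m-2$. Then $S(t)$ has a $k$-average if and only if, for each $I$ of size $k$,
\begin{equation}\label{even}
\Phi_I(t+\varepsilon\cdot a)+\Phi_I(t-\varepsilon\cdot a)\quad\text{does not depend on }\varepsilon.
\end{equation}
The $k$-average is then $2^k$.
\end{lemma}

\begin{proof}
We work in the hyperplane of $S(t)$, so $d=m-1-k\ge1$, and we identify vectors with linear functionals. Any $m-1$ of the functionals $x_i$ are independent on the direction space of this hyperplane. Hence each $d$-face has the form
\[
F_\varepsilon=S(t)\cap\{x_i=\varepsilon_ia_i\text{ for }i\in I\}
\]
for a unique $I$ of size $k$ and a unique $\varepsilon$. Its normal space is $E_I=\operatorname{span}\{x_i:i\in I\}$, and its normal cone is the orthant generated by the $\varepsilon_ix_i$. Different sets $I$ give different spaces $E_I$. For every $\varepsilon$, whether or not $F_\varepsilon$ is a $d$-face,
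\[
V_d(F_\varepsilon)=\sqrt{m-k}\;\Phi_I(t-\varepsilon\cdot a).
\]
If $E_I$ is not a normal space, all these volumes vanish and (\ref{even}) holds trivially.

Otherwise, let $u\in E_I$ be regular and in the open orthant with signs $\varepsilon$. The face maximizing $u$ is $F_\varepsilon$ if this is a $d$-face, and it cannot be any other $d$-face. So $w(u)=V_d(F_\varepsilon)$. Such vectors $u$ are dense, so it is enough to test (\ref{opposite}) on them. The left side of (\ref{opposite}) is constant exactly when (\ref{even}) holds. Summing over $\varepsilon$ shows that the constant is then $2\sigma(E_I)/2^k$.
\end{proof}

Since $\Phi'(t)=\Phi_i(t+a_i)-\Phi_i(t-a_i)$, we have, for all $i\ne j$,
\begin{equation}\label{second}
\Phi''(t)=\sum_{\varepsilon,\delta=\pm1}\varepsilon\delta\,\Phi_{ij}(t+\varepsilon a_i+\delta a_j).
\end{equation}
So for $k=2$ the $\binom m2$ conditions (\ref{even}) are all the same condition. \textit{For $m\ge4$, the slice $S(t)$ has a 2-average if and only if $\Phi''(t)=0$, and that average is 4.} Together with Lemma \ref{prism}, this shows that all the polytopes listed in Theorem \ref{planar} have 2-average 4.

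\medskip

To prove the rest of Theorem \ref{planar}, assume that $n\ge3$ and that $K$ has 2-average $c\le4$. The normal spaces are now planes, and the relevant faces are the \textit{ridges}, of dimension $n-2$. If a vertex of the polygon $P_E(K)$ has positive weight, its fiber is a ridge, and the fibers over the two sides through it are the two facets containing that ridge. Call a normal space $E$ \textit{exceptional} if $P_E(K)$ has no two parallel sides.

Choose pairwise nonparallel outer unit facet normals $u_1,\dots,u_M$ such that every outer unit facet normal is one of the $\pm u_i$. For $i\ne j$ put
\[
r_{ij}:=\sum_R\varepsilon\delta\,V_{n-2}(R),
\]
where $R$ runs over the ridges whose two facets have outer normals $\varepsilon u_i$ and $\delta u_j$ for some signs $\varepsilon,\delta$. This is the analogue for $K$ of the alternating sum (\ref{second}).

\begin{lemma}\label{polygon}
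Under these assumptions the following hold.
\begin{itemize}
\item[(a)] If $E$ is exceptional, all vertices of $P_E(K)$ have the same positive weight.
\item[(b)] $r_{ij}=0$ unless $u_i$ and $u_j$ span an exceptional normal space.
\item[(c)] A facet of $K$ that is parallel to no other facet is centrally symmetric.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a normal space $E$ and rescale its weights so that $w(u)+w(-u)=2$. By (\ref{opposite}), the total weight is then $c\le4$. As $u$ rotates in $E$, the weight $w(u)$ can jump only when $w(-u)$ jumps too. Hence the two ends of a side have equal weight unless there is a parallel side. This proves (a).

For (b), we may assume that $u_i,u_j$ span a normal space $E$, since otherwise the sum $r_{ij}$ is empty. Suppose that $P_E(K)$ has $p\ge1$ pairs of parallel sides. Their outer normals cut $E$ into $2p$ sectors. Each sector is a union of normal cones of vertices that all have the same weight, and the weights belonging to two opposite sectors add up to 2.

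The total weight is thus at least $2p$, so $p\le2$. If $p=2$, equality holds, and each sector of positive weight is the normal cone of a single vertex. All ridges perpendicular to $E$ then involve the same two indices. The sign $\varepsilon\delta$ is $+1$ on one pair of opposite sectors and $-1$ on the other, so the rescaled sum for these indices is $2-2=0$. For other indices it is empty.

If $p=1$, each sector is a half-plane, and so contains the normal cones of at least two vertices. The total weight is again at least 4, so a sector of positive weight contains exactly two of them. These two vertices share a side, and their other sides have opposite normals. They therefore contribute to the same sum $r_{ij}$, with equal weights and opposite signs. This proves (b).

For (c), let $F$ be such a facet, with outer normal $u$. Let $R$ be a facet of $F$, and $E$ the normal space of $R$. Then $F$ lies over a side of $P_E(K)$, and $R$ lies over one end of that side. The vector $-u$ is either interior to the normal cone of a vertex, or the outer normal of a side. In the second case both ends of that side have weight zero, because $-u$ is not a facet normal of $K$. In either case $w$ does not jump at $-u$, so it does not jump at $u$. Thus $F$ has a facet opposite and parallel to $R$, with the same volume. Minkowski's uniqueness theorem \cite[Section 8.1]{Schneider} says that a polytope is determined up to translation by the outer normals and volumes of its facets. Hence $-F$ is a translate of $F$.
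\end{proof}

To pass from these local facts to the shape of $K$, we use the second derivative of its volume. Move each facet $F$ outward by a distance $x_F$. The Hessian of the volume at $x=0$ is the quadratic form
\[
q(x)=\sum_{R=F\cap G}V_{n-2}(R)\,\frac{2x_Fx_G-(x_F^2+x_G^2)\cos\theta_R}{\sin\theta_R},
\]
where the sum is over ridges and $\theta_R$ is the angle between the outer normals of $F$ and $G$. \textit{For every $n$-dimensional convex polytope, simple or not, $q$ has exactly one positive eigenvalue, and its kernel is the $n$-dimensional space of displacements induced by translations.} This consequence of Minkowski's second inequality and Bol's description of its equality cases is proved by Izmestiev \cite[Theorems 2.4 and A.10]{Izmestiev}. It implies that a subspace on which $q\ge0$ has dimension at most $n+1$.

We restrict $q$ to the displacements that move parallel facets together. Given $y\in\R^M$, set $x_F=\varepsilon y_i$ when $F$ has outer normal $\varepsilon u_i$. The map $y\mapsto x$ is injective, and it turns $q$ into
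\[
H(y)=\sum_{i<j}r_{ij}\,\frac{2y_iy_j-(y_i^2+y_j^2)\cos\theta_{ij}}{\sin\theta_{ij}},
\]
where $\theta_{ij}$ is the angle between $u_i$ and $u_j$. The kernel of $H$ contains the $n$-dimensional space $T=\{(\langle u_i,v\rangle)_{i}:v\in\R^n\}$, and
\begin{equation}\label{signature}
\text{a subspace of $\R^M$ on which $H\ge0$ has dimension at most $n+1$.}
\end{equation}

Suppose first that no normal space is exceptional. Then $H=0$ by Lemma \ref{polygon}(b), so $M\le n+1$ by (\ref{signature}). The polytope $K$ is the intersection of $M$ slabs, with normals $u_1,\dots,u_M$. If $M=n$, it is a parallelotope, which is on our list and has $c=4$. If $M=n+1$, the $u_i$ satisfy a single linear relation $\sum\mu_iu_i=0$, with some number $m\ge3$ of nonzero coefficients. Use the functions $\mu_i\langle u_i,\cdot\rangle$ for these $m$ indices, and $\langle u_i,\cdot\rangle$ for the others, as coordinates. After a translation, they identify $K$ with the product of a slice $S(t)$ and a box. If $m=3$, then $S(t)$ is a polygon and the box has dimension $n-2\ge1$. Lemma \ref{prism} then shows that $c=4$ and that the polygon is a quadrilateral. If $m\ge4$, then $S(t)$ has 2-average $c$ by Lemma \ref{prism}, so it is an inflection slice and $c=4$.

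Suppose next that some normal space is exceptional, and let $U$ be the set of indices $i$ for which $u_i$ lies in an exceptional space. A facet normal lying in $E$ is the outer normal of a side of $P_E(K)$. Hence, for $i\in U$, the vector $-u_i$ is not a facet normal. By Lemma \ref{polygon}(a), the sides of an exceptional polygon $P_E(K)$ have exactly the outer normals $u_i\in E$, and its vertices have a common weight $w_E>0$. Put $h_i=\max_{x\in K}\langle u_i,x\rangle$. The formula for the area of a polygon in terms of its support numbers reads
\[
2V_2(P_E(K))=\sum\frac{2h_ih_j-(h_i^2+h_j^2)\cos\theta_{ij}}{\sin\theta_{ij}},
\]
summed over the pairs of adjacent sides. With Lemma \ref{polygon}(b), this gives
\[
H(h)=\sum_{E\text{ exceptional}}2w_E\,V_2(P_E(K))>0.
\]

For $i\notin U$, the form $H$ does not involve $y_i$, so the standard basis vector $e_i$ is in its kernel. If $e_i$ were not in $T$, then $T+\R e_i+\R h$ would have dimension $n+2$, contrary to (\ref{signature}). So $e_i\in T$, which means that $u_i$ is not in the span of the other $u_j$. Put $W=\operatorname{span}\{u_i:i\in U\}$. It follows that
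\[
x\longmapsto\big(P_W(x),\ (\langle u_i,x\rangle)_{i\notin U}\big)
\]
is a linear isomorphism. It carries $K$ to the product of a box and a polytope $K_0\subset W$ whose outer facet normals are the $u_i$ with $i\in U$.

No two facets of $K_0$ are parallel, so $K_0$ is not centrally symmetric. Each of its facets is centrally symmetric, however, by Lemma \ref{polygon}(c). By a theorem of Alexandrov and Shephard \cite{Shephard}, a polytope of dimension at least 3 with centrally symmetric facets is itself centrally symmetric. So $K_0$ is a polygon. Lemma \ref{prism} again shows that $c=4$ and that $K_0$ is a quadrilateral. This completes the proof of Theorem \ref{planar}.

\medskip

For the corollary and Theorem \ref{allk}, we need to know where the inflection slices are. As $S(-t)=-S(t)$, we may take $t\ge0$. Order the lengths so that $a_1\ge\cdots\ge a_m$, and put $b=a_3+\cdots+a_m$ and $\omega=a_1+a_2+b$.

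\begin{lemma}\label{zeros}
Let $m\ge4$. The zeros of $\Phi''$ in $[0,\omega)$ are the points of the (possibly empty) intervals
\[
J_0=[0,\ a_1-a_2-b],\qquad J_1=[a_1-a_2+b,\ a_1+a_2-b],
\]
together with exactly one further point $t^*>0$ in the case $a_2<b$. If $a_2<b$ and $m\ge5$, then $\Phi'''(t^*)\ne0$.
\end{lemma}

\begin{proof}
Let $\psi=-\Phi'$, an odd function, and let $\alpha=\max(0,a_1-a_2-b)$. We show by induction on $m\ge3$ that there are numbers $\beta,\gamma$ with $\alpha<\beta\le\gamma<\omega$ such that
\begin{itemize}
\item $\psi=0$ on $[0,\alpha]$, and $\psi'>0$ on $(\alpha,\beta)$;
\item $\psi$ is constant on $[\beta,\gamma]$, and $\psi'<0$ on $(\gamma,\omega)$;
\item $[\beta,\gamma]=J_1$ if $a_2\ge b$, and $\beta=\gamma$ otherwise.
\end{itemize}
For $m=3$, where $\psi$ is continuous and piecewise linear and we ignore its corners, this can be read off from (\ref{second}) with $\{i,j\}=\{1,2\}$.

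Assume it for a given list of lengths, and append a new smallest length $a$. The new value of $-\Phi''$ is
\[
g(t)=\psi(t+a)-\psi(t-a).
\]
Note that $\psi$ is positive exactly on $(\alpha,\omega)$, and that $\omega-\alpha>2a$. So for $t\ge0$ we have $g(t)=0$ when $t\le\alpha-a$, and $g(t)>0$ when $\alpha-a<t\le\alpha+a$. In the remaining range, $\alpha<t-a<\omega$, the shape of $\psi$ gives
\begin{align*}
g(t)&>0\quad\text{if } t-a<\beta \text{ and } t+a\le\gamma,\\
g(t)&<0\quad\text{if } t-a\ge\beta \text{ and } t+a>\gamma.
\end{align*}
Suppose that $\gamma-\beta\ge2a$, which is equivalent to $a_2\ge b+a$. The values of $t$ not yet covered form the interval $[\beta+a,\gamma-a]$. This is the new $J_1$, and $g=0$ on it. Suppose instead that $\gamma-\beta<2a$. The values not yet covered form the interval $(\max(\alpha+a,\gamma-a),\,\beta+a)$. On it $\psi(t-a)$ increases strictly and $\psi(t+a)$ does not increase. So $g$ falls strictly from a positive value to a negative one, and has a single zero $t^*$. This completes the induction and locates the zeros.

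Finally, if the old list has at least four lengths, then $\psi$ is of class $C^1$. Since $t^*-a\in(\alpha,\beta)$ and $t^*+a>\gamma$, we get $g'(t^*)=\psi'(t^*+a)-\psi'(t^*-a)<0$.
\end{proof}

The slices over the two intervals are simple to describe. Fix $x_3,\dots,x_m$ anywhere in their ranges, and put $s=t-x_3-\cdots-x_m$. If $t\in J_0$, then $|s|\le a_1-a_2$. So $x_2$ ranges over all of $[-a_2,a_2]$, and $S(t)$ is a parallelotope. If $t\in J_1$, then $a_1-a_2\le s\le a_1+a_2$, so $x_1$ ranges over $[s-a_2,a_1]$. In this case $S(t)$ is affinely equivalent to some $K_\ell$, with $\ell$ nonnegative and depending on every coordinate.

When $m=4$ and $a_2<a_3+a_4$, we can also describe $S(t^*)$. Put $y_i=a_i-x_i$, $l_i=2a_i$, and now $s=\omega-t$. For $0<s\le l_3+l_4$, the slice is the tetrahedron $\{y\ge0:\sum y_i=s\}$ with the disjoint corners $\{y_i>l_i\}$ removed. Writing $z_+=\max(z,0)$, we have
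\begin{equation}\label{tetra}
6\Phi(t)=s^3-\sum_i(s-l_i)_+^3,\qquad \Phi''(t)=s-\sum_i(s-l_i)_+.
\end{equation}
The last expression is positive for small $s$. It is negative at $s=l_3+l_4$, because $l_2<l_3+l_4$. At a zero in between, the ratios $\lambda_i=(1-l_i/s)_+$ of the corners have sum 1, while any two of them have sum less than 1. Hence three or four corners are removed, and no two of them touch, so the slice has 10 or 12 vertices. This zero has $t>0$ and is not in $J_0$, so it is $t^*$.

The corollary now follows from Theorem \ref{planar}. The slices with $m=4$ and $t\in J_0$ are of type (i). Those with $t\in J_1$ are of type (ii), since $K_\ell$ is half of the box $[-1,1]^2\times[0,2\ell(0)]$. The slice $S(t^*)$ is of type (iii) if $\lambda_1>0$. If $\lambda_1=0$, it is the part of $[0,l_2]\times[0,l_3]\times[0,l_4]$ where $y_2+y_3+y_4\le s=(l_2+l_3+l_4)/2$, which is of type (ii).

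Conversely, each polytope of type (iii) is an inflection slice, by (\ref{tetra}) with $s=1$ and $l_i=1-\lambda_i$. For type (ii), the half $\{x_2+x_3+x_4\ge0\}$ of a box is affinely equivalent to $S(a_1)$ when $a_1$ is large, and then
\[
\Phi''(a_1)=\Phi_1'(2a_1)-\Phi_1'(0)=0.
\]
This proves the corollary.

\medskip

It remains to prove Theorem \ref{allk}. Say that a polytope is \textit{cube-like} if it has $k$-average $2^k$ for all positive $k$ below its dimension. Repeated use of Lemma \ref{prism} shows that the product of $K_0$ with a cube of positive dimension is cube-like if and only if $K_0$ is cube-like and has $2^{\dim K_0}$ vertices. In particular, the product of a quadrilateral and a cube is cube-like.

Next consider $K_\ell$, for any nonzero affine function $\ell$ that is nonnegative on the cube. Suppose that $\ell$ depends on exactly $p$ coordinates. Then $K_\ell$ is the product of a cube of dimension $n-1-p$ and a truncated box $K_0$ over $[-1,1]^p$, on which $\ell$ has at most one zero. We claim that $K_0$ is cube-like. This is trivial for $p\le1$. For $p\ge2$, write $\ell(y)=\ell_0+\sum\ell_iy_i$, take $A$ large, and set
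\[
x_1=z-A,\qquad x_2=\ell(y)-z-A,\qquad x_{i+2}=-\ell_iy_i.
\]
This identifies $K_0$ with a slice $S(t)$ having $m=p+2$ and $a_1=a_2=A$, on which the bounds $x_1\le A$ and $x_2\le A$ are never attained. By Lemma \ref{slice}, we must check that $V_d(F_\varepsilon)+V_d(F_{-\varepsilon})$ does not depend on $\varepsilon$.
\begin{itemize}
\item If $I$ contains neither 1 nor 2, then $F_\varepsilon$ is the part of $K_0$ above a face of $[-1,1]^p$. Its volume is proportional to the value of $\ell$ at the center of that face, which is affine in $\varepsilon$.
\item If $I$ contains exactly one of them, then one of $F_{\pm\varepsilon}$ is empty, and the other is a parallelotope whose volume does not depend on $\varepsilon$.
\item If $I$ contains both, then each $F_\varepsilon$ has at most one point, and all the volumes vanish.
\end{itemize}
This proves the claim. The polytope $K_0$ has $2^{p+1}$ vertices if $\ell$ has no zero on the cube, and one fewer otherwise. So $K_\ell$ is cube-like if and only if $p=n-1$ or $\ell$ has no zero on the cube. Equivalently, $\ell$ has at most one zero on $[-1,1]^{n-1}$.

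Finally, let $K$ be cube-like, with $n\ge4$. By Theorem \ref{planar}, Lemma \ref{zeros} and our description of the slices over $J_0$ and $J_1$, it only remains to exclude the product of $S(t^*)$ with a cube. In that case $S(t^*)$ would have 3-average 8, by Lemma \ref{prism}. For $m=4$ this is false, since $S(t^*)$ has 10 or 12 vertices. For $m\ge5$, condition (\ref{even}) would hold for every $I=\{i,j,l\}$. Multiplying it by $\varepsilon_i\varepsilon_j$, summing over $\varepsilon$, and applying (\ref{second}) to $\Phi_l$, we obtain
\begin{equation}\label{facets}
\Phi_l''(t^*+a_l)+\Phi_l''(t^*-a_l)=0\qquad\text{for every } l.
\end{equation}
Now $\Phi$ is homogeneous of degree $m-1$ in $(t,a_1,\dots,a_m)$, and $\partial\Phi/\partial a_l=\Phi_l(t+a_l)+\Phi_l(t-a_l)$. Differentiating Euler's identity\footnote{For $\Phi$, this identity is the usual recurrence relation for box splines \cite{BHR}.} twice in $t$ gives
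\[
(m-3)\,\Phi''(t)=t\,\Phi'''(t)+\sum_{l=1}^m a_l\big(\Phi_l''(t+a_l)+\Phi_l''(t-a_l)\big).
\]
At $t=t^*$ the left side vanishes, and so does the sum, by (\ref{facets}). Hence $\Phi'''(t^*)=0$, contrary to Lemma \ref{zeros}. This proves Theorem \ref{allk}.

The bound $c\ge4$ does not extend to a bound $c\ge2^k$ for every $k$: as observed in \cite[Section 5]{BD}, the product of two triangles has 3-average 6. We have not classified the polytopes that have $k$-average $2^k$ for a single value $k\ge3$.

\end{document}
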